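# The Memory Needed to Express Few Acceptable Policies to a Markov Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward that remembers the past can express tasks that Markov reward cannot. Abel et al. [1] give a construction that uses $2^g$ reward-states for a set of $g$ acceptable policies. We determine, up to constant factors, how many bits of reward memory are needed in the worst case. Policies are deterministic functions of the environment-state, and tasks are assumed expressible by some history-dependent reward. In two-action environments with $n$ states, for sufficiently large $g\le n$, the answer is $\Theta(g\log(2n/g))$ bits. In particular, no bound depends on $g$ alone. If actions affect the probabilities of transitions but not which transitions are possible, the answer drops to $\Theta(\log g\cdot\log n)$ bits, so quasi-polynomially many reward-states are sufficient and necessary. When also $n\le 2^{\sqrt g}$, this second bound remains tight on the tasks for which the construction of Abel et al. works.

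**Keywords:** Reward, Expressivity, Reward Machines, State Complexity, Lower Bounds.

# 1 Introduction

In reinforcement learning, a designer (Alice) conveys a task to an agent (Bob) through reward. Abel et al. [2] show that Markov reward does not always suffice: Alice may name a set of acceptable policies that no such reward ranks above the rest. Abel et al. [1] respond by giving the reward its own state, in the manner of a reward machine [3]. Their reward-state records which acceptable policies agree with everything Bob has done so far. For $g$ acceptable policies this takes $g$ bits, whatever the size of the environment. We ask how much memory Alice needs as a function of both $g$ and the number $n$ of environment-states.

Later work characterizes the preferences that reward can represent [4], studies vector-valued reward [5], and compares reward machines with other formalisms [6]. Closer to our question, Shehab et al. [7] compute a minimal reward machine consistent with an observed policy. Malegaonkar et al. [8] give a partially observable problem in which matching the values of all policies needs a machine that grows with the horizon. We know of no published bound in $n$ and $g$ for sets of acceptable policies other than that of [1].

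**Results Overview.** We prove matching upper and lower bounds in three settings. An environment has *fixed support* if the possible next states do not depend on the action. A task is *detectable* if the construction of [1] works for it. The table gives the worst case over two-action environments with at most $n$ states and tasks with at most $g$ acceptable policies, for sufficiently large $n$ and $g$.

| Environments | Tasks | Range | Bits of reward memory |
|---|---|---|---|
| All | Expressible | $g\le n$ | $\Theta(g\log(2n/g))$ |
| Fixed support | Expressible | $g\le 2^n$ | $\Theta(\log g\cdot\log(2n/\log g))$ |
| Fixed support | Detectable | $g\le n\le 2^{\sqrt g}$ | $\Theta(\log g\cdot\log n)$ |

The first row shows that $2^g$ reward-states do not suffice for all expressible tasks. Already $24$ acceptable policies can require $\Omega(n)$ reward-states. The last row shows how far the construction can be improved on fixed-support tasks where it does work: for $n=g$, its $2^g$ states can be reduced to $g^{O(\log g)}$, and in the worst case no further.

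## 1.1 Preliminaries: Bundles, Tasks, and Detectability

We follow the model of [1]. Logarithms are base two, and $\binom n{\le d}=\sum_{i\le d}\binom ni$.

**Definition 1.** A *Controlled Markov Process (CMP)* is a tuple $E=(\mathcal S,\mathcal A,p,\gamma,s^{(0)})$ with $n$ states, finitely many actions, transition function $p$, discount $\gamma\in(0,1)$, and start-state $s^{(0)}$. It has *fixed support* if, for each $s$, the support of $p(\cdot\mid s,a)$ is the same for all $a$.

For example, any CMP acquires fixed support if the chosen action is replaced by a uniformly random one with small probability.

A *policy* is a map $\pi:\mathcal S\to\mathcal A$. A *history* is a sequence $h=(s_0,a_0)\cdots(s_j,a_j)$ with $s_0=s^{(0)}$ and $P(h)=\prod_{i<j}p(s_{i+1}\mid s_i,a_i)>0$. Its length is $|h|=j+1$. The policy $\pi$ *follows* $h$ if $\pi(s_i)=a_i$ for all $i$, and $\chi_h(\pi)$ is the indicator of this event. A bounded history-dependent reward $R$ gives the start-state value

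$$V(\pi)=\sum_h\gamma^{|h|-1}P(h)R(h)\chi_h(\pi).$$

There are finitely many policies, so the attainable value functions are exactly the members of $\mathcal V=\operatorname{span}\{\chi_h\}$.

**Definition 2.** A *reward bundle* has a finite set of reward-states, one of them initial. In reward-state $q$, on reading the pair $(s,a)$, it pays $r(q,s,a)\in\mathbb R$ and moves to $f(q,s,a)$. A bundle with $k$ reward-states uses $\log k$ bits.

**Definition 3.** A *Set Of Acceptable Policies (SOAP)* is a nonempty set $\Pi_G$ of policies, and $g=|\Pi_G|$. A reward *range-realizes* $\Pi_G$ if every acceptable policy has strictly higher value than every other policy. It *equal-realizes* $\Pi_G$ if, in addition, the acceptable policies all have the same value. The SOAP is *expressible*, in either sense, if some bounded history-dependent reward realizes it in that sense.

**Definition 4.** A history is *allowed* if some acceptable policy follows it, and *forbidden* otherwise. A SOAP is *detectable* if every unacceptable policy follows some forbidden history.

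The bundle of [1] pays $1$ on every step of an allowed history and $0$ on the step at which the history first becomes forbidden. It therefore realizes exactly the detectable SOAPs. For their proof to apply, their assumption that preferences concern outcomes of non-zero probability must be read as detectability.

Reachability of all states is not enough. Suppose the start-state leads to one of two absorbing states, each with probability $1/2$. For a fixed first action, every value function is additive in the actions at those two states. The task "act differently in the two states" is then inexpressible. This is why our upper bounds assume expressibility.

# 2 Results

## 2.1 Upper Bounds

We first show that any realizing reward can be compressed. Part (b) uses a halving argument familiar from recursive teaching [9]. A similar use of monomials with logarithmic support appears in polynomial identity testing [10].

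**Proposition 1.** *Let $\Pi_G$ be an expressible SOAP of size $g$ in a CMP with $n$ states. Then a bundle realizes $\Pi_G$, in the same sense, with at most*

*(a) $n^3g\binom n{\le g-1}+2$ reward-states in general;*

*(b) $2n^2g^2\binom n{\le d}+2$ reward-states under fixed support, where $d=\lfloor\log(g+1)\rfloor$.*

### Proof of Proposition 1.

Let $V$ be a realizing value function. Let $X\supseteq\Pi_G$ be the set of policies that follow only allowed histories.

Call a history *short* if its length is at most $n^2$. If some policy follows $h$, then a short history has the same set of state-action pairs as $h$. To obtain it, erase loops between consecutive first visits to states, and discard everything after the last first visit. Thus short histories span $\mathcal V$, and every $\pi\notin X$ follows a short forbidden history.

*Building the bundle.* Suppose $T$ is a set of short allowed histories with two properties:

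1. The functions $\chi_h$ for $h\in T$, restricted to $X$, span $\mathcal V|_X$.
2. Every $\pi\notin X$ follows a forbidden history obtained by appending one pair to a possibly empty prefix of a member of $T$.

Write $V=\sum_{h\in T}c_h\chi_h$ on $X$, and define a bundle as follows.

- *Reward-states.* These are the prefixes of members of $T$, together with a sink. The empty prefix is initial.
- *Dynamics.* Append the current pair if the result is again such a prefix. Otherwise enter the sink and remain there.
- *Reward.* On completing $h\in T$, pay $c_h/(\gamma^{|h|-1}P(h))$. On a step from a prefix to a forbidden history, pay $-\lambda$. Otherwise pay zero.

Policies in $X$ keep their values. By property 2, the value of every other policy tends to $-\infty$ as $\lambda\to\infty$. For large $\lambda$, this bundle realizes $\Pi_G$ with at most $n^2|T|+2$ states. It remains to choose $T$.

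*Part (a).* Let $h=(s_0,a_0)\cdots(s_j,a_j)$ be allowed, and let $G_i$ be the set of acceptable policies following its first $i$ pairs. Put

$$J=\{s_i:i<j,\ G_{i+1}\ne G_i\},$$

so $|J|\le g-1$. For any acceptable $\sigma$ following $h$, call $(J,\sigma,s_j)$ a *signature* of $h$. By induction along $h$, the set $G_j$ consists exactly of the acceptable policies that agree with $\sigma$ on $J$.

Suppose a policy $\pi$ agrees with $\sigma$ on $J$ but first deviates from $h$ at a step $i<j$. Then $s_i\notin J$, so all of $G_i$ plays $a_i$, and the deviation produces a forbidden history. Consequently, for $\pi\in X$, we have $\chi_h(\pi)=1$ exactly when $\pi$ agrees with $\sigma$ on $J\cup\{s_j\}$.

For each triple that is a signature of a short allowed history, put one such history in $T$. Then $|T|\le ng\binom n{\le g-1}$. Property 1 holds because a signature determines $\chi_h|_X$, and forbidden histories have $\chi_h|_X=0$.

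For property 2, let $\pi\notin X$ follow a short forbidden history $h'(s,a)$, where $h'$ is allowed or empty. Choose an acceptable $\sigma$ following $h'$. The history $h'(s,\sigma(s))$ shares a signature $(J,\sigma,s)$ with some $h''(s,\sigma(s))\in T$. The policy $\pi$ agrees with $\sigma$ on $J$. If it deviates from $h''$, its first deviation is forbidden, as shown above. Otherwise it follows $h''(s,a)$. This history is forbidden, since the same acceptable policies follow $h'$ and $h''$.

*Part (b).* Write $\phi_{J,y}(\pi)=\mathbb 1\{\pi|_J=y|_J\}$. We use the following fact.

> Every real function on a nonempty set $Y\subseteq\mathcal A^S$ is a linear combination of functions $\phi_{J,y}$ with $y\in Y$, $J\subseteq S$, and $|J|\le\log|Y|$.

To see this, choose a coordinate on which $Y$ disagrees, and keep only the points with a least frequent value occurring there. This at least halves the set. After at most $\log|Y|$ repetitions one point $y$ remains, and $\phi_{J,y}$ is its indicator on $Y$. Remove $y$ and start again. The resulting functions form a triangular basis.

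Let $\mathcal M$ be the span of the $\phi_{J,\sigma}$ with $\sigma\in\Pi_G$ and $|J|\le d$. Its dimension is at most $D=g\binom n{\le d}$.

A *walk* $\tau$ is the state sequence of a history. Write $S_\tau$ for its set of states, and $Y_\tau=\Pi_G|_{S_\tau}$. Under fixed support, each policy $\pi$ follows exactly one history along $\tau$. That history is allowed exactly when $\pi|_{S_\tau}\in Y_\tau$.

If $h$ has walk $\tau$, then $\chi_h|_X$ is a function of $\pi|_{S_\tau}\in Y_\tau$. By the fact above, it lies in $\mathcal M|_X$. Hence $\dim\mathcal V|_X\le D$, and at most $D$ short allowed histories secure property 1.

Next, let $\mathcal Z_\tau$ consist of the members of $\mathcal M$ that depend only on $\pi|_{S_\tau}$ and vanish on $\Pi_G$. We claim that $\pi|_{S_\tau}\notin Y_\tau$ exactly when some member of $\mathcal Z_\tau$ is nonzero at $\pi$. The "if" direction is immediate. For the other direction there are two cases.

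- Suppose $\pi|_J\notin\Pi_G|_J$ for some $J\subseteq S_\tau$ with $|J|\le d$. Take $1-\sum_{y\in\Pi_G|_J}\phi_{J,y}$.
- Otherwise, $\phi_{J,\pi}\in\mathcal M$ for all such $J$. Apply the fact to the indicator of $\pi|_{S_\tau}$ on $Y_\tau\cup\{\pi|_{S_\tau}\}$, a set of at most $g+1$ points.

Choose at most $D$ short walks whose spaces $\mathcal Z_\tau$ together span those of all short walks. By the claim, every $\pi\notin X$ follows a forbidden history along a chosen walk. Add to $T$ the at most $g$ allowed histories along each chosen walk. The shortest forbidden prefix of $\pi$'s history now gives property 2. Finally, $|T|\le(g+1)D\le2g^2\binom n{\le d}$. $\square$

## 2.2 Lower Bounds

A lower bound must defeat arbitrary real rewards with only a few acceptable policies. We will restrict Bob to a carefully chosen family of policies. The environment will check membership in this family without giving the bundle any useful information about which member Bob is playing.

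A *core* is an acyclic environment with actions $\{0,1\}$, a state set $U$, an entry distribution, and an exit after which nothing is paid. We call its policies *assignments* $u\in\{0,1\}^U$. Histories of a core begin in the support of its entry distribution.

The next lemma adapts circuit masking, due to Ishai et al. [11]. The idea of reusing a constant number of mask bits throughout a circuit appears in Gross et al. [12].

**Lemma 1.** *Let $\mathcal G\subseteq\mathcal U$ be nonempty sets of assignments of a core. Suppose that every $u\in\mathcal U$ visits each core state with positive probability, and that a circuit with $N_0$ NAND gates decides membership in $\mathcal U$. For any $\gamma\in(0,1)$, there are a two-action CMP with $O(|U|+N_0)$ states and a SOAP of size $8|\mathcal G|$ with these properties.*

*(i) Acceptable policies visit each state with positive probability. The CMP has fixed support if the core does.*

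*(ii) The SOAP is equal-expressible if some linear combination of core history indicators is zero on $\mathcal G$ and negative on $\mathcal U\setminus\mathcal G$. It is detectable if each member of $\mathcal U\setminus\mathcal G$ follows a core history that no member of $\mathcal G$ follows.*

*(iii) If a $k$-state bundle range-realizes the SOAP, then some $k$-state bundle on the core, with discount $\gamma/2$, has a value function $v$ and a threshold $\theta$ such that*

$$v\ge\theta\ \text{ on }\mathcal G,\qquad v<\theta\ \text{ on }\mathcal U\setminus\mathcal G.\tag{1}$$

### Proof of Lemma 1.

*Tests.* Work over $\mathbb F_2$. Introduce mask variables $\alpha,\beta,\rho$, and two variables $y^\alpha,y^\beta$ for every wire $y$ of the circuit. The input wires are named by the core states. Impose the equations

$$\begin{aligned}
y^\alpha+\alpha+y^\beta+\beta&=0&&\text{for each wire }y,\\
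(x^\alpha+\alpha)(y^\beta+\beta)+z^\alpha+\alpha+1&=0&&\text{for each gate }z=\mathrm{NAND}(x,y),\\
o^\alpha+\alpha+1&=0&&\text{for the output wire }o.
\end{aligned}$$

Expand each equation as a sum of monomials $M_1+\dots+M_j=0$, where $3\le j\le7$. Replace it by the $j$ *tests*

$$\rho_i=\rho_{i-1}+M_i\qquad(1\le i\le j).$$

Here $\rho_0$ and $\rho_j$ both denote $\rho$, and the intermediate variables are new. The tests have exactly one solution for each $u\in\mathcal U$ and each value $\mu$ of $(\alpha,\beta,\rho)$, and no other solutions. In this solution, $y^\alpha+\alpha=y^\beta+\beta$ is the value of wire $y$ on input $u$.

Fix $u$ and draw $\mu$ uniformly. Each $M_i$ contains at most one variable of the form $\alpha+\text{constant}$ and at most one of the form $\beta+\text{constant}$. Also, $\rho_{i-1}$ is $\rho$ plus a function of $(\alpha,\beta)$. These variables are therefore independent and uniform, and the test determines $\rho_i$ from them. So *the joint distribution of the variables in any one test does not depend on $u$.*

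*The environment.* Add to the core a start-state, an absorbing state $\bot$ that serves as the exit, and the following states.

- Each variable has a *register* state, which leads to $\bot$.
- Each test has a chain of *copy* states, one for each of its variables.
- Each core state $s$ has a *link chain*, consisting of a copy of $\alpha$ and a copy of $s^\alpha$.

From a copy, the process moves with probability $1/2$ to that variable's register. Otherwise it moves to the next copy in the chain, or to $\bot$ if there is none. From the start-state, it enters the core with probability $1/2$, and otherwise enters the chain of a uniformly random test. From a core state, it enters that state's link chain with probability $1/2$, and otherwise moves as in the core.

Let $\pi_{u,\mu}$ play $u$ in the core, play the corresponding solution at all registers and copies, and play $0$ at the start-state and at $\bot$. Call these policies *encodings*. Set $\Pi_G=\{\pi_{u,\mu}:u\in\mathcal G,\ \mu\in\{0,1\}^3\}$. The size bounds and (i) follow.

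*Part (ii).* Suppose each history that $\pi$ follows is followed by some encoding. Then $\pi$ plays $0$ at the start-state and at $\bot$. In every test chain, its copies equal their registers and satisfy the test. Its registers thus hold the solution for some $u\in\mathcal U$ and some $\mu$.

If $\pi$ reaches a core state $s$, it also reaches the link chain of $s$. The copies there must equal their registers, and $\pi(s)=s^\alpha+\alpha=u_s$. Since $u$ reaches every core state, induction along its histories gives $\pi=\pi_{u,\mu}$.

So every non-encoding follows a history that no encoding follows. Prefixing a core history with $(s^{(0)},0)$ makes it a history of the CMP, which proves the claim about detectability. For expressibility, lift the given linear combination in this way. Then subtract a large multiple of $\chi_h$ for each short history $h$ that no encoding follows.

*Part (iii).* Let $V$ be the bundle's value function, and put $\bar V(u)=\frac18\sum_\mu V(\pi_{u,\mu})$. Then $\bar V$ satisfies (1), with threshold the least value of an acceptable policy.

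By the distributional fact above, trajectories entering a test chain contribute a constant to $\bar V$. A visit to a register only repeats the preceding action.

Now consider a core step $(s,a)$ taken in reward-state $q$. The link chain would read the actions $(\alpha,\alpha+a)$ with $\alpha$ uniform. The expected reward from leaving the core at this step, by the link chain or by the exit, therefore depends only on $(q,s,a)$. Add this amount to $r(q,s,a)$. Absorb the probability $1/2$ of each core transition into the discount, and the initial factor $\gamma/2$ into the rewards. Up to an additive constant, $\bar V$ is then the value function of a bundle on the core with the same reward-states. $\square$

Our cores are built from *stacks*. A stack has $2\ell$ layers of states, where $\ell\ge1$. The process enters at a uniform state of layer $1$, moves from each layer to a uniform state of the next, and exits after the last. In a *stopping stack*, action $0$ instead exits immediately.

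Call a polynomial in $u$ *layer-affine* if each monomial has at most one variable from each layer. Its *top matrix* lists the coefficients of monomials that use all $2\ell$ layers. Rows are indexed by the variables from the first $\ell$ layers, and columns by the rest. The next lemma is the usual rank bound for branching programs [13].

**Lemma 2.** *On either kind of stack, the value function of a $k$-state bundle is layer-affine, and its top matrix has rank at most $k$.*

### Proof of Lemma 2.

Each $\chi_h$ is a product of factors $u_s$ or $1-u_s$, at most one per layer. Conditioning on the reward-state $q$ upon arrival at layer $\ell+1$ gives

$$A(u)=A_0(u_{\le\ell})+\sum_q p_q(u_{\le\ell})\,A_q(u_{>\ell}).$$

The first term contributes nothing to the top matrix. Each term of the sum contributes a matrix of rank at most one. $\square$

We can now show that both parts of Proposition 1 have the right order of growth in the exponent.

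**Proposition 2.** *There is an absolute constant $c$ such that the following holds for every $\ell\ge1$, odd $w\ge1$, and $\gamma\in(0,1)$. Some two-action CMP with at most $cw\ell$ states has an equal-expressible SOAP for which every range-realizing bundle has at least $(w/9)^\ell$ reward-states. We may require either*

*(a) $g=16\ell+8$; or*

*(b) fixed support and $g=8\cdot4^\ell$.*

*In both cases, every acceptable policy visits every state with positive probability.*

### Proof of Proposition 2.

Give layer $t$ the $2w$ states $(t,i,\pm)$ for $1\le i\le w$, and define

$$x_{t,i}=u_{t,i,+}-u_{t,i,-},\qquad F(u)=\prod_{t=1}^\ell\langle x_t,x_{\ell+t}\rangle.$$

Each monomial of $F$ is the indicator of a history with all actions equal to $1$, on either kind of stack.

Call $u$ *flat* if it is constant on each layer; then $F(u)=0$. Call $u$ *balanced* if every $x_{t,i}$ is $\pm1$; then $F(u)$ is an odd integer. Let $\mathcal B$ be the set of balanced assignments with $F<0$. Flatness and membership in $\mathcal B$ have circuits of size $O(w\ell)$, since the sign of each inner product is a majority of $w$ bits.

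**Claim.** *If a layer-affine $A$ satisfies $A\ge\theta$ on flat assignments and $A<\theta$ on $\mathcal B$, then its top matrix has rank at least $(w/9)^\ell$.*

The argument bounds rank through a sign pattern, in the spirit of Forster [14]. Substitute $u_{t,i,\pm}=(1\pm x_{t,i})/2$ in $A$. The constant term is the value of $A$ at the all-$\frac12$ point. This is the mean of $A$ over flat assignments, so it is at least $\theta$.

Let $Q(x)$ be the part that uses all layers. Its $w^\ell\times w^\ell$ coefficient matrix $C$ is obtained from the top matrix of $A$ by multiplication on both sides. It suffices to bound the rank of $C$.

Negating an even number of the vectors $x_t$ preserves $\mathcal B$. Averaging over all such negations leaves only the constant term and $Q$. Hence $Q<0$ on $\mathcal B$. Negating one layer reverses both $Q$ and $F$, so $\operatorname{sgn}Q=\operatorname{sgn}F$ on all sign vectors. In particular, $C\ne0$.

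For independent uniform $x,y\in\{\pm1\}^w$, symmetry gives

$$\mathbb E\big[x_iy_j\operatorname{sgn}\langle x,y\rangle\big]=\kappa\,\mathbb 1\{i=j\},\qquad \kappa=\frac{\mathbb E|\langle x,y\rangle|}{w}\le w^{-1/2}.$$

With all signs uniform, the $\ell$ pairs of layers are independent, so

$$\mathbb E|Q|=\mathbb E[Q\operatorname{sgn}F]=\kappa^\ell\operatorname{tr}C\le w^{-\ell/2}\sqrt{\operatorname{rank}C}\,\|C\|_F.\tag{2}$$

For the opposite bound we use the standard fourth-moment proof of Khinchin's inequality. A linear form in uniform signs satisfies $\mathbb E(\sum a_ix_i)^4\le3(\sum a_i^2)^2$. Writing $Q=\sum_i x_{1,i}Q_i$, we get

$$\mathbb EQ^4\le3\,\mathbb E\Big(\sum_iQ_i^2\Big)^2\le3\Big(\sum_i\sqrt{\mathbb EQ_i^4}\Big)^2.$$

Induction over the layers gives $\mathbb EQ^4\le3^{2\ell}(\mathbb EQ^2)^2$. Since $\mathbb EQ^2=\|C\|_F^2$, Hölder's inequality yields

$$\mathbb E|Q|\ge\frac{(\mathbb EQ^2)^{3/2}}{(\mathbb EQ^4)^{1/2}}\ge3^{-\ell}\|C\|_F.$$

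Together with (2), this proves the claim.

*Part (b).* Take an ordinary stack as the core. Let $\mathcal G$ be the $4^\ell$ flat assignments, and let $\mathcal U=\mathcal G\cup\mathcal B$. The function $F$ gives expressibility in Lemma 1(ii). Lemma 1(iii), Lemma 2, and the claim give the lower bound.

*Part (a).* Take a stopping stack and add *door* states $e_1,\dots,e_{2\ell}$. Action $0$ at a door exits. Action $1$ at $e_t$ leads to a uniform state of layer $t+1$, or exits if $t=2\ell$. The core is entered at layer $1$ with probability $1/2$, and otherwise at a uniform door. Define these assignments for $1\le t\le2\ell$:

- $\sigma_0$ plays $1$ in every layer and $0$ at every door.
- $\sigma'_t$ differs from $\sigma_0$ only by playing $1$ at $e_t$.
- $\sigma_t$ differs from $\sigma'_t$ only by playing $0$ throughout layer $t$.

Extend the members of $\mathcal B$ by $0$ at all doors. Put

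$$\mathcal G=\{\sigma_0,\dots,\sigma_{2\ell}\},\qquad\mathcal U=\mathcal G\cup\{\sigma'_1,\dots,\sigma'_{2\ell}\}\cup\mathcal B.$$

Every member of $\mathcal U$ reaches every state; $\sigma_t$ reaches the later layers through its door. The assignments in $\mathcal U\setminus\mathcal B$ are the flat ones in which at most one door is $1$, and layer $t$ is $0$ only if door $t$ is $1$. So $\mathcal U$ has a circuit of size $O(w\ell)$.

The function

$$2F(u)+1-\prod_{t=1}^{2\ell}u_{t,1,+}-\sum_{t=1}^{2\ell}u_{e_t}$$

is a linear combination of core history indicators. It is zero on $\mathcal G$ and at most $-1$ on $\mathcal U\setminus\mathcal G$. Lemma 1 therefore gives an equal-expressible SOAP of size $8(2\ell+1)$.

Suppose a $k$-state bundle range-realizes it, and take $v$ and $\theta$ from (1). Let $A(u)$ be the value obtained after setting all doors of $u$ to $0$. By Lemma 2, $A$ is layer-affine with top matrix of rank at most $k$. Also, $A<\theta$ on $\mathcal B$.

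The change in value from opening door $t$ depends only on the layers after $t$, where $\sigma_t$ and $\sigma'_t$ agree. Hence

$$A(\sigma_t)=v(\sigma_t)-v(\sigma'_t)+v(\sigma_0)>\theta.$$

A flat assignment whose first zero layer is $t$ has $A$-value $A(\sigma_t)$, because the process stops at that layer. The remaining flat assignment has $A$-value $v(\sigma_0)\ge\theta$. The claim now gives $k\ge(w/9)^\ell$. $\square$

Fix either sense of realization. Let $K(n,g)$ be the worst-case number of reward-states needed over two-action CMPs with at most $n$ states and expressible SOAPs of size at most $g$. Define $K_{\rm fs}(n,g)$ likewise under fixed support.

**Corollary 1.** *For all $n$ and $g$ above an absolute constant,*

$$\log K(n,g)=\Theta\Big(m\log\frac{2n}m\Big)\quad\text{with }m=\min(g,n),$$

$$\log K_{\rm fs}(n,g)=\Theta\Big(m\log\frac{2n}m\Big)\quad\text{with }m=\min(\log g,n).$$

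### Proof of Corollary 1.

The upper bounds follow from Proposition 1, the estimate $\binom n{\le m}\le(en/m)^m$, and the fact that a two-action SOAP has at most $2^n$ members.

For the lower bounds, use Proposition 2. Choose the largest $\ell\le n/(100c)$ for which the SOAP has size at most $g$. In each case $\ell=\Theta(m)$. Let $w$ be the largest odd integer at most $n/(c\ell)$. Then $w\ge99$, and $\log(w/9)=\Theta(\log(2n/m))$. $\square$

## 2.3 Detectable Tasks

For fixed $\ell$ and large $w$, the tasks of Proposition 2 cannot be detectable, since detectable tasks need at most $2^g$ reward-states. One might therefore hope that detectable fixed-support tasks need only polynomially many states in $n$ and $g$. We show that they too can need quasi-polynomially many.

**Proposition 3.** *There is an absolute constant $c'$ with the following property. Let $\ell,b\ge1$ and $\gamma\in(0,1)$, and put $w=2^b$ and $\Gamma=2\ell b\,4^\ell$. Some two-action fixed-support CMP with at most $c'w\Gamma^4$ states has a detectable SOAP of size at most $8\Gamma$ for which every range-realizing bundle has at least $w^\ell$ reward-states.*

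### Proof of Proposition 3.

*The core.* Take $N=2\Gamma^2$ disjoint ordinary stacks, and enter one uniformly at random. In each stack, index the states of every layer by $\{0,1\}^b$. An assignment to one stack is $y=(y_1,\dots,y_{2\ell})$ with $y_t\in\{0,1\}^w$. Call $y$ *marked* if, for every $t\le\ell$, the vectors $y_t$ and $y_{\ell+t}$ have a $1$ in a common position.

For each $t\le\ell$, $j\le b$, and $\eta\in\{0,1\}$, define a *cube* of assignments by two conditions:

- $y_t$ vanishes at indices whose $j$th bit is $\eta$;
- $y_{\ell+t}$ vanishes at indices whose $j$th bit is not $\eta$.

All other coordinates are free. There are $2\ell b$ cubes, and none contains a marked assignment. A *corner* of a cube is a member whose free coordinates are constant within each layer. Counting with multiplicity, there are $\Gamma$ corners.

Let $\mathcal G$ consist of the assignments that place one and the same corner in every stack. Let $\mathcal U$ also include every assignment with at least one marked stack. Membership in $\mathcal U$ has a circuit of size $O(\Gamma N\ell w)=O(w\Gamma^4)$.

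A marked stack follows an all-ones history through positions $i_1,\dots,i_\ell,i_1,\dots,i_\ell$, and no corner follows such a history. Lemma 1 thus gives a detectable SOAP of the stated size.

*Isolating one stack.* Suppose a $k$-state bundle range-realizes this SOAP. Take $v$ and $\theta$ from (1), and write $v=\sum_{i=1}^NA_i$, where $A_i$ is the contribution of stack $i$. Define

$$W_i=\max A_i-A_i\ge0,\qquad\Delta=\sum_i\max A_i-\theta\ge0.$$

By (1), every corner $y$ satisfies $\sum_iW_i(y)\le\Delta$. Every marked $y$ satisfies $W_i(y)>\Delta$ for all $i$: place $y$ in stack $i$ and maximizers in all other stacks, and apply (1).

By averaging, some $W=W_i$ has sum over all corners at most

$$\delta=\frac{\Gamma\Delta}N=\frac\Delta{2\Gamma}.$$

Let $y$ lie in a cube. Complementing its free coordinates in each subset of the layers gives $4^\ell$ assignments, including $y$ itself. Since $W$ is layer-affine, its sum over these assignments is $4^\ell$ times its value at the cube's center. The same is true of its sum over the cube's corners. As $W\ge0$, we conclude that

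$$0\le W\le\delta\quad\text{on every cube}.\tag{3}$$

*The top matrix is nonsingular.* Let $C$ be the top matrix of $W$. By Lemma 2, its rank is at most $k$.

Fix a row index $I=(i_1,\dots,i_\ell)$. Let $y$ have a single $1$ in each layer, at position $i_t$ in layers $t$ and $\ell+t$. By inclusion-exclusion, $C_{II}$ is $W(y)$ plus a signed sum of $W$ over the assignments obtained by zeroing a nonempty set of layers. The assignment $y$ is marked, and each of the others lies in a cube. So (3) gives

$$C_{II}>\Delta-4^\ell\delta.\tag{4}$$

Each off-diagonal entry is the coefficient of a monomial whose variables are all free in some cube. Indeed, its row and column indices differ in some bit of some position $t$.

On a fixed cube, write each free variable as $(1+z)/2$ with $z\in\{\pm1\}$. This multiplies the top coefficients by $4^{-\ell}$. By Parseval's identity and (3), the squares of the entries of $C$ belonging to that cube sum to at most $16^\ell\delta^2$. Summing over cubes, the off-diagonal part of $C$ satisfies

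$$\|C_{\rm off}\|_F\le\sqrt{2\ell b}\;4^\ell\delta.\tag{5}$$

Finally, $(1+\sqrt{2\ell b})4^\ell\delta\le2\Gamma\delta=\Delta$. By (4) and (5), every diagonal entry strictly exceeds $\|C_{\rm off}\|_F$. Thus $\xi^{\top}C\xi>0$ for every $\xi\ne0$, and $k\ge\operatorname{rank}C=w^\ell$. $\square$

**Corollary 2.** *Let $g$ be sufficiently large and $g\le n\le2^{\sqrt g}$. Over two-action fixed-support CMPs with at most $n$ states and detectable SOAPs of size at most $g$, the worst-case number of reward-states is $n^{\Theta(\log g)}$.*

### Proof of Corollary 2.

Detectable SOAPs are equal-expressible, so Proposition 1(b) gives the upper bound. For the lower bound, apply Proposition 3 with $b=\lfloor\frac12\log n\rfloor$ and $\ell=\lfloor\frac1{20}\log g\rfloor$. Then $\Gamma\le g^{1/10}\log g\log n$. For large $g$, we have

$$8\Gamma\le8g^{3/5}\log g\le g,\qquad c'w\Gamma^4\le c'n^{9/10}\log^8n\le n.$$

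The resulting lower bound is $2^{b\ell}=n^{\Omega(\log g)}$. $\square$

## 2.4 Discussion

For a fixed number $g$ of acceptable policies, the worst-case number of reward-states grows polynomially with the size of the environment. The degree is $\Theta(g)$ in general and $\Theta(\log g)$ under fixed support. The lower bounds never use determinism of $f$, so they also hold when the reward-state moves randomly. They place no restriction on the magnitude of rewards.

The constants in the exponents remain open. For fixed $g$, the degree lies between $g/16-O(1)$ and $g+2$ in general, and between $\frac12\log g-O(1)$ and $\log(g+1)+2$ under fixed support.

Our upper bounds compare only deterministic policies of the environment-state. They give no guarantee about agents that randomize or read the reward-state, and the rewards they use may be very large. It would be useful to know how much more memory Alice needs if she also wants a margin large enough for Bob to learn from.
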